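# Orthogonal Matching Pursuit: A Sharp Iteration Count for Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for orthogonal matching pursuit (OMP) use $O(s\kappa\log\kappa)$ iterations to recover an $s$-sparse signal, and $O(s\kappa\log(1/\epsilon))$ iterations to come within $\epsilon$ of its objective value. We remove both logarithms. Let $\kappa$ be the ratio of the coordinate-wise smoothness of the loss to its restricted strong convexity. After $\lceil4\kappa s\rceil$ iterations, the loss of OMP is at most that of every $s$-sparse vector. Support recovery follows under a minimum-signal condition with no $\sqrt\kappa$ factor.

For noiseless least squares we determine the worst case: OMP needs at most $\big(2\kappa+2\sqrt{\kappa(\kappa-1)}\big)s$ iterations, and for every $\kappa>1$ this constant is attained as $s\to\infty$. Thus, for unit-norm columns with no upper isometry bound, the sharp threshold for recovery in $cs$ iterations, $c>2$, is a lower isometry constant of $(1-2/c)^2$. Our argument also removes the logarithm from the Lebesgue inequality for greedy trigonometric approximation in $L_p$, which answers a question of Temlyakov for $2\le p<\infty$.

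## 1 Introduction

This paper studies how many coordinates a greedy method must select before it has found a sparse signal. We consider orthogonal matching pursuit (OMP) [10], which adds the coordinate with the largest gradient and then minimizes the loss over all selected coordinates. Our analysis also covers forward selection. Neither method discards a coordinate, so the iteration count determines the size of the model, the order of the restricted eigenvalue that must be controlled, and in turn the sample size.

Our starting point is the work of Shen and Li [12] on partial hard thresholding (PHT). They compare the iterates with an *arbitrary* $s$-sparse signal and prove support recovery in $O(s\kappa\log\kappa)$ iterations, where $\kappa$ is a restricted condition number. They ask whether the factor $\log\kappa$ can be removed, and whether the factor $\sqrt\kappa$ in their minimum-signal condition can be improved. When PHT starts from zero and admits one coordinate at a time, it acts as OMP until its sparsity budget is full. We show that, with a budget of $\lceil4\kappa s\rceil$, this initial phase already recovers the support, with neither factor.

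Logarithms of this kind run through the theory of greedy methods.

- *Sparse optimization.* Natarajan [9] and Shalev-Shwartz, Srebro and Zhang [11] use $O(s\kappa\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$. Axiotis and Sviridenko [1, 2] obtained sparsity $O(s\kappa)$ by designing new, adaptively regularized algorithms. Under a small-set expansion hypothesis, no polynomial-time algorithm improves the exponent of $\kappa$ [8].
- *Sparse recovery.* Zhang [17] proved that $O(s\kappa\log\kappa)$ iterations suffice, and Somani et al. [13] gave lower bounds that match up to logarithmic factors. Under the restricted isometry property (RIP), Zhang's count of $30s$ was revisited in [3, 6, 16]. Wang and Shim [16] reached about $2.8s$ for very small isometry constants.
- *Approximation theory.* Temlyakov [15] showed that the Banach-space version of OMP matches the best $s$-term trigonometric approximation in $L_p$, $2\le p<\infty$, up to a constant factor after $O(s\log s)$ iterations. Whether $O(s)$ iterations suffice goes back to Open Problem 7.1 of [14].

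**Contribution.** We prove that none of these logarithms is needed. For restricted strongly convex and coordinate-wise smooth losses, plain OMP reaches the best $s$-sparse objective value, with no additive error, in $\lceil4\kappa s\rceil$ iterations. For noiseless least squares we then find the optimal constant,

$$\Phi(\kappa):=2\kappa+2\sqrt{\kappa(\kappa-1)},$$

by proving an upper bound and constructing matching examples for every $\kappa>1$. Here $\kappa$ involves only the column norms and the lower restricted eigenvalue. We do not claim that $\Phi$ remains optimal when an upper isometry bound is also imposed. Finally, we prove the $O(s)$ bound in $L_p$ for $2\le p<\infty$. To our knowledge, all three results are new.

**Roadmap.** Section 2 describes the algorithm and states the results. Section 3 presents the key lemma and outlines the arguments, and Section 4 concludes. Complete proofs are in the appendix.

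**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $(a)_+=\max\{a,0\}$, and $\mathrm C$ for absolute constants. The target $\bar{\boldsymbol x}\in\mathbb R^d$ has support $S$ with $|S|\le s$, where $s\ge1$. Its smallest nonzero magnitude is $\bar x_{\min}$. As in [12], $\nabla_KF(\boldsymbol x)$ consists of the $K$ entries of $\nabla F(\boldsymbol x)$ that are largest in magnitude.

## 2 Orthogonal Matching Pursuit

Let $F:\mathbb R^d\to\mathbb R$ be differentiable. Starting from $\boldsymbol x^0=\boldsymbol 0$ and $S^0=\emptyset$, OMP performs

$$j_t\in\arg\max_j\big|(\nabla F(\boldsymbol x^{t-1}))_j\big|,\qquad S^t=S^{t-1}\cup\{j_t\},\qquad \boldsymbol x^t=\underset{\operatorname{supp}(\boldsymbol x)\subset S^t}{\arg\min}\,F(\boldsymbol x).$$

*Forward selection* instead chooses the index $j_t$ that makes $F(\boldsymbol x^t)$ smallest. Ties are broken arbitrarily. If the gradient vanishes, the algorithm stops and all later iterates equal the current one.

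**Definition 1.** The function $F$ is $\rho_K^-$-restricted strongly convex (RSC), respectively $\rho_K^+$-restricted smooth (RSS), if the left, respectively right, inequality in

$$\frac{\rho_K^-}{2}\|\boldsymbol x-\boldsymbol x'\|^2\le F(\boldsymbol x)-F(\boldsymbol x')-\langle\nabla F(\boldsymbol x'),\boldsymbol x-\boldsymbol x'\rangle\le\frac{\rho_K^+}{2}\|\boldsymbol x-\boldsymbol x'\|^2$$

holds whenever $\|\boldsymbol x-\boldsymbol x'\|_0\le K$. Both parameters are positive.

We need smoothness only at level one. For $F(\boldsymbol x)=\frac12\|\boldsymbol y-\boldsymbol A\boldsymbol x\|^2$, the parameter $\rho_1^+$ is the largest squared column norm. Our condition number $\rho_1^+/\rho_K^-$ is therefore never larger than the usual $\rho_K^+/\rho_K^-$.

### 2.1 Deterministic Analysis

The first result holds for a general loss and an arbitrary signal.

**Theorem 2.** *Suppose that $F$ is $\rho_1^+$-RSS and $\rho_{k+s}^-$-RSC. Let $\kappa=\rho_1^+/\rho^-_{k+s}$ and assume $k\ge4\kappa s$. Then OMP and forward selection satisfy, for every $s$-sparse $\bar{\boldsymbol x}$,*

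$$F(\boldsymbol x^k)\le F(\bar{\boldsymbol x}),\qquad \|\boldsymbol x^k-\bar{\boldsymbol x}\|\le E:=\frac{2\|\nabla_{k+s}F(\bar{\boldsymbol x})\|}{\rho_{k+s}^-}.$$

*If $\bar x_{\min}>E$, then $S\subset\operatorname{supp}(\boldsymbol x^k)$. If $\bar x_{\min}>\sqrt2E$, then $S$ consists of the $|S|$ coordinates of $\boldsymbol x^k$ that are largest in magnitude.*

The count does not depend on the initial loss, a target accuracy or the dynamic range of the signal.

The proof uses only three properties: $\boldsymbol x^t$ is $t$-sparse, it minimizes $F$ on its support, and each iteration gains as much as a step along the steepest coordinate. These also hold for the first $k$ iterations of the PHT(1) recursion in [12, Appendix A], started from zero with budget $k$. Theorem 2 therefore answers both questions above for that member of the family.

For least squares we can do better.

**Theorem 3.** *Let $F(\boldsymbol x)=\frac12\|\boldsymbol y-\boldsymbol A\boldsymbol x\|^2$, where $\boldsymbol y=\boldsymbol A\bar{\boldsymbol x}$ and $\bar{\boldsymbol x}$ is $s$-sparse. Let $\kappa\ge1$, and suppose that $\rho_1^+/\rho_K^-\le\kappa$ for some integer $K>\Phi(\kappa)s$. Then OMP and forward selection return $\bar{\boldsymbol x}$ after at most $\Phi(\kappa)s$ iterations.*

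**Theorem 4.** *Let $\kappa>1$ and $c<\Phi(\kappa)$. For every sufficiently large $s$ there are a dimension $d\ge cs$, a matrix $\boldsymbol A\in\mathbb R^{d\times d}$ with unit-norm columns and $\boldsymbol A^\top\boldsymbol A\succeq\kappa^{-1}\boldsymbol I$, and an $s$-sparse $\bar{\boldsymbol x}$ with the following property. On input $\boldsymbol y=\boldsymbol A\bar{\boldsymbol x}$, both OMP and forward selection have $S\not\subset S^t$ for all $t<d$, however ties are broken.*

We make three remarks.

First, $\Phi(\kappa)\ge4\kappa-2$. Hence the coefficient $4\kappa$ in Theorem 2 is within an additive $2$ of optimal, and the constant $4$ cannot be reduced.

Second, suppose that the columns have unit norm and that $\|\boldsymbol A\boldsymbol x\|^2\ge(1-\delta)\|\boldsymbol x\|^2$ for all $cs$-sparse $\boldsymbol x$, where $c>2$ and $cs$ is an integer. Since $\Phi(1/(1-\delta))=2/(1-\sqrt\delta)$, OMP succeeds within $cs$ iterations whenever

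$$\delta<(1-2/c)^2.$$

By Theorem 4, no larger threshold is valid for all $s$. In particular, for every fixed $\delta>0$ there are instances that need more than $2s$ iterations.

Third, the usual two-sided RIP with constant $\delta$ gives $\kappa\le(1+\delta)/(1-\delta)$. This yields the following iteration counts. In every case the RIP is assumed at an order of about the iteration count, plus at most $s$.

| RIP constant | Earlier bound | Theorem 3 (noiseless) | Theorem 2 (noise allowed) |
|---|---|---|---|
| $1/3$ | $30s$ [17] | $6.83s$ | $8s$ |
| $1/6$ | $12s$ [6] | $4.30s$ | $\lceil5.6s\rceil$ |
| $\delta\to0$ | about $2.8s$ [16] | $(2+o(1))s$ | $\lceil(4+o(1))s\rceil$ |

### 2.2 Statistical Results

Consider $\boldsymbol y=\boldsymbol A\bar{\boldsymbol x}+\boldsymbol e$ with $d\ge2$. The $N$ rows of $\boldsymbol A$ are independent $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$ vectors, and $\boldsymbol e\sim\mathcal N(\boldsymbol 0,\omega^2\boldsymbol I)$ is independent of $\boldsymbol A$. Assume that $\Sigma_{jj}\le1$ and that the smallest eigenvalue $\sigma_{\min}$ of $\boldsymbol\Sigma$ is positive.

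**Corollary 5.** *Run OMP on the least-squares loss for $k=\lceil16s/\sigma_{\min}\rceil$ iterations. If $N\ge\mathrm Cs\log d/\sigma_{\min}$, then with probability at least $1-3/d$,*

$$\|\boldsymbol x^k-\bar{\boldsymbol x}\|\le\frac{\mathrm C\omega}{\sigma_{\min}}\sqrt{\frac{s\log d}{N}}.$$

*On this event, the $|S|$ largest coordinates of $\boldsymbol x^k$ in magnitude identify $S$ whenever $\bar x_{\min}$ exceeds $\sqrt2$ times the right-hand side.*

The largest eigenvalue of $\boldsymbol\Sigma$ plays no role.

### 2.3 Approximation in $L_p$

Let $X$ be a real Banach space. For $f\ne0$, let $\phi_f$ be a functional of norm one with $\phi_f(f)=\|f\|_X$. Assume that

$$\|f+u\|_X^2\le\|f\|_X^2+2\|f\|_X\,\phi_f(u)+L\|u\|_X^2\quad\text{for all }u\in X.\tag{1}$$

Let $\mathcal D$ be a set of elements of norm at most one. Write $\sigma_s(f)$ for the distance from $f$ to the linear combinations of at most $s$ of them.

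The weak Chebyshev greedy algorithm (WCGA) [14] with parameter $\tau\in(0,1]$ starts from $f_0=f$. At step $t$ it selects $g\in\mathcal D$ with

$$|\phi_{f_{t-1}}(g)|\ge\tau\sup_{g'\in\mathcal D}|\phi_{f_{t-1}}(g')|.$$

The residual $f_t$ is $f$ minus a best approximation from the span of the selected elements. In a Hilbert space with $\tau=1$ this is OMP.

**Theorem 6.** *Assume (1). Suppose that, for some $\rho>0$, every combination of at most $k+s$ distinct elements of $\mathcal D$ satisfies $\|\sum c_ig_i\|_X^2\ge\rho\sum c_i^2$. Then for all $f\in X$ and $\theta\in(0,1)$,*

$$k\ge\frac{16Ls}{\rho\,\theta^2\tau^2}\quad\Longrightarrow\quad\|f_k\|_X\le\frac{\sigma_s(f)}{1-\theta}.$$

*For the real trigonometric system in $n$ variables, normalized in $L_p$ with $2\le p<\infty$, the assumptions hold with $L=p-1$ and $\rho=2^{-n}$.*

In one variable, for example, $\lceil128(p-1)s/\tau^2\rceil$ iterations give error at most $2\sigma_s(f)$.

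## 3 Proof Sketch

Theorems 2 and 6 rest on the following counting lemma.

**Lemma 7.** *Let $b_1,\dots,b_s\ge0$ and $\rho,L>0$, and define*

$$\Psi(\gamma)=\sum_{i=1}^s\Big(\gamma b_i-\frac\rho2b_i^2\Big)_+.$$

*Suppose that $D_0,\dots,D_k>0$ and $\gamma_1,\dots,\gamma_k\ge0$, with $k\ge1$, satisfy*

$$D_{t-1}\le\Psi(\gamma_t),\qquad D_{t-1}-D_t\ge\frac{\gamma_t^2}{2L}\qquad(1\le t\le k).$$

*Then $k<4Ls/\rho$.*

In the application, $D_t$ is the objective gap, $\gamma_t$ is the largest gradient magnitude, and the $b_i$ are the signal magnitudes. The underlying one-step estimates are classical. Bounding each summand of $\Psi$ by $\gamma^2/(2\rho)$ gives the geometric rate of [11], and with it a logarithm. Bounding it by $\gamma b_i$ gives the $\ell_1$ rate of [5]. The analyses in [3, 12, 17] instead split the signal into groups of comparable size.

We keep $\Psi$ intact. The number of steps is at most $2L\int\Psi'(\gamma)\gamma^{-2}d\gamma$, and each nonzero coordinate contributes exactly $4L/\rho$ to this quantity, whatever its magnitude.

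*Proof Sketch for Theorem 3.* For least squares, the increments $\boldsymbol x^t-\boldsymbol x^{t-1}$ have orthogonal images under $\boldsymbol A$. We can therefore apply RSC to weighted sums of increments. We choose the weights by a fixed-point equation adapted to the run. The greedy rule then forces a certain vector to have large $\ell_1$ norm, while RSC bounds a weighted $\ell_2$ norm of the same vector, with heavier weight outside $S$. If $w>s$ wrong coordinates are selected, comparing the two bounds gives

$$\kappa\ge\frac{(s+w)^2}{4sw}.$$

One step adapts the classical proof of Hardy's inequality [7]. $\square$

*Proof Sketch for Theorem 4.* We use an upper triangular matrix, so that selecting its first $t$ columns erases the first $t$ entries of $\boldsymbol y$. Correct and wrong coordinates are interleaved periodically, and $\boldsymbol y$ decays slowly. The entries above the diagonal are small, and they keep all unselected columns almost equally correlated with the residual. We bound the smallest singular value using the fact that a discrete integration operator has a nonnegative quadratic form. A final perturbation makes the prescribed choice strictly best at every step. $\square$

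## 4 Conclusion and Future Work

Under restricted strong convexity and coordinate-wise smoothness, OMP competes with every $s$-sparse vector after $\lceil4\kappa s\rceil$ iterations. For noiseless least squares, its worst-case count is $(\Phi(\kappa)+o(1))s$ for each fixed $\kappa>1$. The first argument also yields a Lebesgue inequality with $O(s)$ iterations for the trigonometric system in $L_p$, $2\le p<\infty$.

Three questions remain. The matrices of Theorem 4 have some large eigenvalues, so the optimal constant under two-sided RIP may be smaller than $\Phi$. Theorem 6 does not cover $L_p$ for $p<2$. Finally, Lemma 7 relies on an unselected coordinate being missed in full. This has no direct analogue in greedy low-rank estimation, and we do not know whether the logarithm can be removed there.

## A Proof for Section 2

We begin with the lemma from Section 3.

*Proof of Lemma 7.* Discard the $b_i$ that vanish. At least one remains, since $0<D_0\le\Psi(\gamma_1)$. The function $\Psi$ is piecewise linear. It vanishes up to $\frac\rho2\min_ib_i$ and then increases strictly to infinity. Let $\Gamma$ be its inverse on $(0,\infty)$.

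For $D\in[D_t,D_{t-1}]$ we have $0<\Gamma(D)\le\gamma_t$. Hence

$$\int_{D_t}^{D_{t-1}}\frac{dD}{\Gamma(D)^2}\ge\frac{D_{t-1}-D_t}{\gamma_t^2}\ge\frac1{2L}.$$

Summing over $t$ and substituting $D=\Psi(\gamma)$ gives

$$\frac k{2L}<\int_0^\infty\frac{dD}{\Gamma(D)^2}=\sum_ib_i\int_{\rho b_i/2}^\infty\frac{d\gamma}{\gamma^2}\le\frac{2s}\rho.\qquad\square$$

### A.1 Proof of Theorem 2

Write $\rho=\rho^-_{k+s}$, $D_t=F(\boldsymbol x^t)-F(\bar{\boldsymbol x})$ and $\gamma_t=\|\nabla F(\boldsymbol x^{t-1})\|_\infty$. By RSS, a step of length $\gamma_t/\rho_1^+$ along the steepest coordinate lowers $F$ by at least $\gamma_t^2/(2\rho_1^+)$. Both algorithms do at least as well, so

$$D_{t-1}-D_t\ge\frac{\gamma_t^2}{2\rho_1^+}.\tag{2}$$

Let $T=\operatorname{supp}(\boldsymbol x^{t-1})$. The gradient at $\boldsymbol x^{t-1}$ vanishes on $T$, and $\bar{\boldsymbol x}-\boldsymbol x^{t-1}$ agrees with $\bar{\boldsymbol x}$ outside $T$. For $t\le k$, RSC gives

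$$D_{t-1}\le-\langle\nabla F(\boldsymbol x^{t-1}),\bar{\boldsymbol x}-\boldsymbol x^{t-1}\rangle-\frac\rho2\|\bar{\boldsymbol x}-\boldsymbol x^{t-1}\|^2\le\sum_{i\in S\setminus T}\Big(\gamma_t|\bar x_i|-\frac\rho2\bar x_i^2\Big)\le\Psi(\gamma_t),$$

where $\Psi$ is formed from the magnitudes of $\bar{\boldsymbol x}$. If $D_k>0$, then all earlier gaps are positive, and Lemma 7 gives $k<4\kappa s$. This contradicts the assumption, so $D_k\le0$.

Let $\boldsymbol u=\boldsymbol x^k-\bar{\boldsymbol x}$. RSC at $\bar{\boldsymbol x}$ yields

$$0\ge D_k\ge-\|\nabla_{k+s}F(\bar{\boldsymbol x})\|\,\|\boldsymbol u\|+\frac\rho2\|\boldsymbol u\|^2,$$

so $\|\boldsymbol u\|\le E$. For $i\in S$ and $j\notin S$, it follows that $|x_i^k|\ge\bar x_{\min}-E$ and

$$|x_i^k|-|x_j^k|\ge\bar x_{\min}-|u_i|-|u_j|\ge\bar x_{\min}-\sqrt2E.$$

These two bounds prove the claims about the support. $\square$

### A.2 Proof of Theorem 3

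We may assume that $|S|=s\ge1$ and $K=\lfloor\Phi(\kappa)s\rfloor+1$. After scaling, $\rho_K^-=1$ and $\rho_1^+\le\kappa$. Put $w=K-s$, so that $w>s$. The function $c\mapsto c^2/(4(c-1))$ is strictly increasing on $[2,\infty)$, and its inverse is $\Phi$. Therefore

$$\kappa<\frac{K^2}{4sw}.\tag{3}$$

It suffices to show that fewer than $w$ indices outside $S$ are ever selected. In that case the algorithm stops within $K-1$ iterations. The residual is then zero, because $\boldsymbol y$ lies in the range of $\boldsymbol A$, and RSC forces the output to equal $\bar{\boldsymbol x}$.

Suppose instead that a $w$-th wrong index is selected. At that moment, discard all columns other than those in $S$ and those already selected, and continue with OMP on the remaining $K$ columns. These columns are linearly independent, so the gradient on them is nonzero until all of $S$ has been selected. The resulting run has exactly $K$ steps and ends at $\bar{\boldsymbol x}$. From now on $\boldsymbol A$ denotes these $K$ columns, numbered in order of selection.

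**Step 1: two inequalities.** Define

$$\boldsymbol\Delta_t=\boldsymbol x^t-\boldsymbol x^{t-1},\qquad e_t=\|\boldsymbol A\boldsymbol\Delta_t\|^2,\qquad \boldsymbol g_t=\boldsymbol A^\top(\boldsymbol y-\boldsymbol A\boldsymbol x^{t-1}),\qquad\gamma_t=\|\boldsymbol g_t\|_\infty>0.$$

The vector $\boldsymbol\Delta_t$ is supported on $\{1,\dots,t\}$, the vector $\boldsymbol g_t$ is supported on $\{t,\dots,K\}$, and $\sum_t\boldsymbol\Delta_t=\bar{\boldsymbol x}$. The vectors $\boldsymbol A\boldsymbol\Delta_t$ are differences of projections of $\boldsymbol y$ onto nested subspaces, so they are mutually orthogonal. By Pythagoras and (2), $e_t\ge\gamma_t^2/\kappa$. Hence

$$Z:=\sum_{t=1}^K\frac{e_t}{\gamma_t^2}\ge\frac K\kappa.\tag{4}$$

For any real numbers $f_1,\dots,f_K$ and any $t$, the vector $\boldsymbol v=\sum_if_i\boldsymbol\Delta_i$ satisfies

$$\sum_{i\ge t}f_ie_i=\langle\boldsymbol g_t,\boldsymbol v\rangle\le\gamma_t\sum_{j\ge t}|v_j|,\tag{5}$$

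$$\sum_{j\ge t}v_j^2\le\Big\|\sum_{i\ge t}f_i\boldsymbol\Delta_i\Big\|^2\le\sum_{i\ge t}f_i^2e_i.\tag{6}$$

In (5) we used $\boldsymbol y-\boldsymbol A\boldsymbol x^{t-1}=\sum_{i\ge t}\boldsymbol A\boldsymbol\Delta_i$. In (6) we used the supports of the increments, followed by RSC and orthogonality.

**Step 2: the weights.** Let $\epsilon=s/w\in(0,1)$ and $q=(1+\epsilon)/(1-\epsilon)$. By Lemma 8 there are numbers $0=P_0<P_1<\dots<P_K$ with

$$(P_t^q-P_{t-1}^q)\sum_{i\ge t}P_i^{1-q}e_i=\frac{e_t}{\gamma_t}\qquad(1\le t\le K).\tag{7}$$

Set

$$\boldsymbol\zeta=\sum_iP_i^{1-q}\boldsymbol\Delta_i,\qquad Y_j=P_j^q\zeta_j,\qquad X_j=P_j\bar x_j,\qquad Q=\sum_ie_iP_i^2.$$

Divide (7) by $\gamma_t$, sum over $t$, and apply (5) to $\boldsymbol\zeta$. This gives

$$Z\le\sum_t(P_t^q-P_{t-1}^q)\sum_{j\ge t}|\zeta_j|=\sum_j|Y_j|.\tag{8}$$

Next, multiply (7) by $P_t$ and sum over $t$. Since

$$\sum_{t\le i}P_t(P_t^q-P_{t-1}^q)\ge\int_0^{P_i}qp^q\,dp=\frac q{q+1}P_i^{q+1},$$

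we obtain $\frac q{q+1}Q\le\sum_tP_te_t/\gamma_t\le\sqrt{QZ}$, where the last step is Cauchy–Schwarz. As $q/(q+1)=(1+\epsilon)/2$, this reads

$$Q\le\frac{4Z}{(1+\epsilon)^2}.\tag{9}$$

**Step 3: separating correct and wrong coordinates.** Let $a=2/(q+1)$, and note that $1/q-a^2=\epsilon^2/q$. For $0<p<P_K$, apply (6) with $f_i=(p/P_i)^{q-1}-a$, taking for $t$ the first index with $P_t>p$:

$$\sum_{j:P_j>p}\big(p^{q-1}\zeta_j-a\bar x_j\big)^2\le\sum_{i:P_i>p}e_i\big((p/P_i)^{q-1}-a\big)^2.$$

Multiply by $2p$ and integrate over $p$. The right-hand side becomes $(1/q-a^2)Q=\epsilon^2Q/q$. Coordinate $j$ on the left contributes

$$\frac{Y_j^2}q-2a^2X_jY_j+a^2X_j^2=\frac{\epsilon^2}qY_j^2+a^2(X_j-Y_j)^2.$$

This is at least $\epsilon^2Y_j^2/q$ for $j\in S$. For $j\notin S$ it equals $Y_j^2/q$, because $X_j=0$. Thus

$$\sum_{j\in S}Y_j^2+\epsilon^{-2}\sum_{j\notin S}Y_j^2\le Q.\tag{10}$$

**Step 4: conclusion.** By (8), (10) and Cauchy–Schwarz,

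$$Z^2\le(s+\epsilon^2w)Q=s(1+\epsilon)Q.$$

With (9), this gives $Z\le4s/(1+\epsilon)=4sw/K$. Then (4) yields $\kappa\ge K^2/(4sw)$, contradicting (3). $\square$

### A.3 Proof of Theorem 4

Choose positive integers $s_0<w_0$ such that $m=s_0+w_0$ satisfies $c<m/s_0<\Phi(\kappa)$. Put

$$\lambda=\sqrt{w_0/s_0},\qquad\beta=\tfrac12(\lambda+1/\lambda).$$

Then $1<\beta^2=m^2/(4s_0w_0)<\kappa$. Fix $\Lambda>0$ so large that $\beta':=\beta+2\lambda/\Lambda<\sqrt\kappa$, and set $\vartheta=1/\lambda-2\lambda/\Lambda$. We let a parameter $h>0$ tend to zero. Constants in $O(\cdot)$ depend only on $s_0,w_0,\Lambda$.

Let $\boldsymbol\mu\in\mathbb R^m$ have all entries equal to $1/\sqrt m$. Let $\boldsymbol\nu\in\mathbb R^m$ have its first $s_0$ entries equal to $\lambda/\sqrt m$ and the others equal to $-1/(\lambda\sqrt m)$. These two vectors are orthonormal.

**Step 1: an infinite triangular matrix.** Divide the coordinates $1,2,\dots$ into consecutive blocks of length $m$, indexed by $b\ge1$. Let $\boldsymbol J$ be the shift $(\boldsymbol J\boldsymbol u)_b=u_{b+1}$, and define

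$$\boldsymbol V=h\sum_{i\ge1}\boldsymbol J^i,\qquad\boldsymbol U=\boldsymbol V(\boldsymbol I+\boldsymbol V)^{-1}=h\sum_{i\ge1}(1-h)^{i-1}\boldsymbol J^i,$$

$$\boldsymbol R=\boldsymbol I+\boldsymbol V\otimes\boldsymbol\mu\boldsymbol\mu^\top+\Lambda\boldsymbol U\otimes\boldsymbol\nu\boldsymbol\nu^\top-\Lambda(\beta\boldsymbol V-\vartheta\boldsymbol U)\otimes\boldsymbol\nu\boldsymbol\mu^\top.\tag{11}$$

The matrix $\boldsymbol R-\boldsymbol I$ vanishes on and below the block diagonal, and all its entries are $O(h)$.

For a vector $\boldsymbol x$, let $u_b$ and $v_b$ be the components of its $b$-th block along $\boldsymbol\mu$ and $\boldsymbol\nu$. Then $\boldsymbol R$ leaves the other components unchanged and maps $(\boldsymbol u,\boldsymbol v)$ to

$$\boldsymbol u'=(\boldsymbol I+\boldsymbol V)\boldsymbol u,\qquad\boldsymbol v'=\boldsymbol v+\Lambda\boldsymbol U(\boldsymbol v-\boldsymbol\psi),\qquad\text{where }\boldsymbol\psi=\beta\boldsymbol u'-\vartheta\boldsymbol u.\tag{12}$$

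Lemma 9 shows that, for finitely supported $\boldsymbol x$,

$$\|\boldsymbol R\boldsymbol x\|\ge\sigma\|\boldsymbol x\|,\qquad\sigma=1/\beta'-O(h)\in(0,1).\tag{13}$$

Column $j$ of $\boldsymbol R$ has norm $O(\sqrt j)$, so (13) extends by taking limits to geometrically decaying $\boldsymbol x$.

Let $\theta=1/(1+h)$, and let every entry of $\boldsymbol y$ in block $b$ equal $\theta^b$. Let block $b$ of $\boldsymbol x^*$ have its first $s_0$ entries equal to $m\theta^b/(2s_0)$ and the others zero. Each block of $\boldsymbol x^*$ lies in the span of $\boldsymbol\mu$ and $\boldsymbol\nu$, with $u_b=\sqrt m\,\theta^b/2$ and $\boldsymbol v=\lambda\boldsymbol u$.

The sequence $(\theta^b)$ is an eigenvector of $\boldsymbol V$ and $\boldsymbol U$ with eigenvalues $1$ and $1/2$. Hence (12) gives $\boldsymbol u'=2\boldsymbol u$, $\boldsymbol\psi=(\lambda+2\lambda/\Lambda)\boldsymbol u$ and $\boldsymbol v'=\boldsymbol 0$. That is,

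$$\boldsymbol R\boldsymbol x^*=\boldsymbol y.\tag{14}$$

We also have, uniformly over coordinates $t\le j$,

$$\sum_{i\ge t}y_iR_{ij}=y_t(1+O(h)).\tag{15}$$

If $t$ and $j$ lie in the same block, the sum is exactly $y_t$. Otherwise let their blocks be $b<b''$. Block $b''$ contributes $\theta^{b''}$, and block $b$ contributes $O(h)\theta^b$. Since the entries of $\boldsymbol\nu$ sum to zero, each intermediate block $b'$ contributes $h\theta^{b'}=\theta^{b'-1}-\theta^{b'}$. The total is $\theta^b-h\theta^{b''}+O(h)\theta^b$, which proves (15).

**Step 2: finitely many columns.** Set

$$n=\lceil h^{-5/4}\rceil,\qquad M=nm,\qquad\ell=\lceil3s_0/h\rceil,\qquad d=M+\ell.$$

The entries of $\boldsymbol x^*$ beyond coordinate $M$ sum to $W=m\theta^n/(2h)$. Let $\boldsymbol z$ be this part of $\boldsymbol x^*$ divided by $W$. It is a probability vector, and

$$\|\boldsymbol z\|^2=\frac h{s_0(2+h)}\ge\frac1\ell.$$

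Let $\boldsymbol B$ consist of the first $M$ columns of $\boldsymbol R$, followed by $\ell$ copies of $\boldsymbol R\boldsymbol z$. Let $\boldsymbol G\in\mathbb R^{\ell\times d}$ map a vector to its last $\ell$ coordinates minus their mean. Let $\boldsymbol x^\dagger\in\mathbb R^d$ consist of the first $M$ entries of $\boldsymbol x^*$, followed by $\ell$ entries equal to $W/\ell$. Then $\boldsymbol B\boldsymbol x^\dagger=\boldsymbol y$ and $\boldsymbol G\boldsymbol x^\dagger=\boldsymbol 0$.

If the last $\ell$ entries of $\boldsymbol x\in\mathbb R^d$ sum to $a$, then (13) gives

$$\|\boldsymbol B\boldsymbol x\|^2+\|\boldsymbol G\boldsymbol x\|^2\ge\sigma^2\Big(\sum_{j\le M}x_j^2+\frac{a^2}\ell\Big)+\|\boldsymbol G\boldsymbol x\|^2\ge\sigma^2\|\boldsymbol x\|^2.\tag{16}$$

The vector $\boldsymbol R\boldsymbol z$ is an average of columns with index above $M$. Its first $M$ entries are therefore $O(h)$, and (15) holds for $\boldsymbol B$ whenever $t\le M$ and $t\le j\le d$. By (14), the remaining entries of $\boldsymbol R\boldsymbol z$ are $y_i/W$, and their squares sum to $O(h)$.

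**Step 3: creating a margin.** Let $\eta=\sqrt h$. For $t\le M$, define a row vector $\boldsymbol\xi_t\in\mathbb R^d$ by

$$\xi_{tj}=0\ \ (j<t),\qquad\xi_{tt}=\eta y_t,\qquad\xi_{tj}=-\eta y_t\frac{x_t^\dagger}{\sum_{i>t}x_i^\dagger}\ \ (j>t),$$

and put $\boldsymbol\xi_{M+1}=\boldsymbol 0$. Each $\boldsymbol\xi_t$ is orthogonal to $\boldsymbol x^\dagger$. If $t$ lies in block $b$, the denominator is at least $m\theta^b/(2h)$, so the fraction is at most $h$.

Let $\boldsymbol\Xi$ have row $t$ equal to $(\boldsymbol\xi_t-\boldsymbol\xi_{t+1})/y_t$ for $t\le M$, and zero rows afterwards. It is upper triangular. Its first $M$ diagonal entries equal $\eta$, its superdiagonal entries are $O(\eta)$, and all other entries are $O(\eta h)$. Thus $\|\boldsymbol\Xi\|=O(\eta+\eta hd)=O(h^{1/4})$. Define

$$\boldsymbol A_0=\begin{pmatrix}(1-\eta)\boldsymbol B+\boldsymbol\Xi\\ \boldsymbol G\end{pmatrix}.$$

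This matrix has the following properties.

1. It maps $\boldsymbol x^\dagger/(1-\eta)$ to $(\boldsymbol y,\boldsymbol 0)$.
2. By (16), its smallest singular value is at least $1/\beta'-O(h^{1/4})$.
3. Its first $M$ columns are upper triangular with unit diagonal.
4. For $t\le M$ and $j\ge t$, column $j$ has norm $1+O(h^{3/4})$, both before and after deleting its first $t-1$ entries.

For the last property, note that the diagonal entry (if $j\le M$) or the part in $\boldsymbol G$ (if $j>M$) contributes $1+O(h)$ to the squared norm. All other entries contribute $O(\eta^2+h^2M+h)=O(h^{3/4})$.

Normalize the columns of $\boldsymbol A_0$ to obtain $\boldsymbol A$, and rescale the signal accordingly to obtain $\bar{\boldsymbol x}$. For small $h$, we have $\boldsymbol A^\top\boldsymbol A\succeq\kappa^{-1}\boldsymbol I$. Expressing the columns in an orthonormal basis of their span makes $\boldsymbol A$ a $d\times d$ matrix and does not affect either algorithm.

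**Step 4: the run.** Suppose that columns $1,\dots,t-1$ have been selected, where $t\le M$. By property 3, the residual is $(\boldsymbol y,\boldsymbol 0)$ with its first $t-1$ entries erased. The contribution of $\boldsymbol\Xi$ telescopes, so the inner product of the residual with column $j$ of $\boldsymbol A_0$ is

$$(1-\eta)\sum_{i\ge t}y_iB_{ij}+\xi_{tj}=\begin{cases}0,&j<t,\\ y_t,&j=t,\\ y_t(1-\eta+O(h)),&j>t.\end{cases}$$

OMP on $\boldsymbol A$ compares these numbers after division by the column norms. Forward selection compares them after division by the norms with the first $t-1$ entries deleted. In both cases the divisors are $1+O(h^{3/4})$, whereas $\eta=h^{1/2}$. For small $h$, column $t$ is therefore the unique choice.

Both algorithms thus begin by selecting $1,\dots,M$. The remaining $\ell$ coordinates all belong to $S$, so the support is not covered before iteration $d$. The sparsity is $s_1=ns_0+\ell$, and $d/s_1\to m/s_0>c$ as $h\to0$. Fix a sufficiently small $h$ with $d/s_1>c$.

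For general $s$, take the orthogonal direct sum of $\lfloor s/s_1\rfloor$ copies of this example. Within each copy, both algorithms follow the run just described. They need $\lfloor s/s_1\rfloor d$ iterations, which is at least $cs$ for all large $s$. $\square$

### A.4 Proof of Corollary 5

Take $F(\boldsymbol x)=\|\boldsymbol y-\boldsymbol A\boldsymbol x\|^2/(2N)$ and $K=\min\{k+s,d\}$. We use two standard bounds [4], each of which fails with probability at most $e^{-u^2/2}$. A standard Gaussian $N\times K$ matrix has smallest singular value at least $\sqrt N-\sqrt K-u$. A standard Gaussian vector in $\mathbb R^r$ has norm at most $\sqrt r+u$.

Choose $u^2=4K\log d$, and take union bounds over the columns and over the supports of size $K$. With probability at least $1-3/d$, we have $\rho_1^+\le2$ and $\rho^-_{k+s}\ge\sigma_{\min}/2$, and the projection of $\boldsymbol e$ onto the span of any $K$ columns has norm at most $\mathrm C\omega\sqrt{K\log d}$.

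On this event $k\ge4\kappa s$, so Theorem 2 gives $F(\boldsymbol x^k)\le F(\bar{\boldsymbol x})$. With $\boldsymbol v=\boldsymbol x^k-\bar{\boldsymbol x}$, this says $\|\boldsymbol A\boldsymbol v\|^2\le2\langle\boldsymbol e,\boldsymbol A\boldsymbol v\rangle$. Hence

$$\sqrt{N\sigma_{\min}/2}\,\|\boldsymbol v\|\le\|\boldsymbol A\boldsymbol v\|\le2\mathrm C\omega\sqrt{K\log d}.$$

Since $K\le18s/\sigma_{\min}$, the error bound follows. The claim about the support follows as in Section A.1. $\square$

### A.5 Proof of Theorem 6

Write $R_t=\|f_t\|_X$, and suppose that $(1-\theta)R_k>\sigma_s(f)$. Then we can write $f=\sum_{i\in S}x_ig_i+e$ with $|S|\le s$ and $\|e\|_X\le(1-\theta)R_k$.

Fix $t\le k$. Put $R=R_{t-1}\ge R_k>0$, $\phi=\phi_{f_{t-1}}$ and $\gamma_t=R\sup_{g\in\mathcal D}|\phi(g)|$. The functional $\phi$ vanishes on the elements selected so far, since otherwise (1) would give a better approximation from their span. Let $T\subset S$ index the elements not yet selected. Then $R=\phi(f_{t-1})=\phi(f)$, which implies

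$$\theta R^2\le\gamma_t\sum_{i\in T}|x_i|.$$

The element $f_{t-1}-e$ is a combination of at most $k+s$ dictionary elements, with coefficient $x_i$ for each $i\in T$. Its norm is at most $2R$, so $\rho\sum_{i\in T}x_i^2\le4R^2$. With $\rho'=\theta\rho/4$ and $D_t=\theta R_t^2/2$, the last two bounds give

$$D_{t-1}\le\sum_{i\in T}\Big(\gamma_t|x_i|-\frac{\rho'}2x_i^2\Big)\le\sum_{i\in S}\Big(\gamma_t|x_i|-\frac{\rho'}2x_i^2\Big)_+.$$

Applying (1) to the best multiple of the newly selected element gives $R_t^2\le R^2-\tau^2\gamma_t^2/L$. Equivalently, $D_{t-1}-D_t\ge\gamma_t^2/(2L')$ with $L'=L/(\theta\tau^2)$. Lemma 7 now yields

$$k<\frac{4L's}{\rho'}=\frac{16Ls}{\rho\,\theta^2\tau^2},$$

which proves the first assertion.

Now let $X=L_p$ on the torus with its probability measure, where $2\le p<\infty$. Wherever $v=f+au$ is nonzero, differentiation and Hölder's inequality give

$$\frac{d^2}{da^2}\|f+au\|_p^2\le2(p-1)\|v\|_p^{2-p}\int|v|^{p-2}u^2\le2(p-1)\|u\|_p^2.$$

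If $v=0$ for some $a$, then $f$ and $u$ are proportional and the same bound is immediate. Thus (1) holds with $L=p-1$.

Finally, the products of sines and cosines in $n$ variables are orthogonal. They have $L_p$ norm at most one and squared $L_2$ norm at least $2^{-n}$. After normalization in $L_p$, they therefore satisfy

$$\Big\|\sum c_ig_i\Big\|_p^2\ge\Big\|\sum c_ig_i\Big\|_2^2\ge2^{-n}\sum c_i^2.\qquad\square$$

## B Technical Lemmas

**Lemma 8.** *For $q>1$ and positive $e_t,\gamma_t$, the system (7) has a solution $0=P_0<P_1<\dots<P_K$.*

*Proof.* Let $\alpha=1-1/q\in(0,1)$, and define a map on $(0,\infty)^K$ by

$$\mathcal T(\boldsymbol r)_t=\frac{e_t/\gamma_t}{\sum_{i\ge t}e_i(r_1+\dots+r_i)^{-\alpha}}.$$

If two vectors agree coordinate-wise within a factor $c\ge1$, their images agree within a factor $c^\alpha$. So $\mathcal T$ is a contraction for the complete metric $\max_t|\log(r_t/r_t')|$, and it has a fixed point $\boldsymbol r$. Take $P_t=(r_1+\dots+r_t)^{1/q}$. $\square$

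**Lemma 9.** *The matrix (11) satisfies $\|\boldsymbol R\boldsymbol x\|\ge(1/\beta'-O(h))\|\boldsymbol x\|$, uniformly over finitely supported $\boldsymbol x$.*

*Proof.* By triangularity, we may restrict all matrices to finitely many initial blocks that contain the support of $\boldsymbol x$. Put

$$\boldsymbol V^\circ=\boldsymbol V+\tfrac h2\boldsymbol I,\qquad\boldsymbol U^\circ=\boldsymbol I-(\boldsymbol I+\boldsymbol V^\circ)^{-1}.$$

We have $\langle\boldsymbol u,\boldsymbol V^\circ\boldsymbol u\rangle=\frac h2(\sum_bu_b)^2\ge0$. It follows that $\|(\boldsymbol I+\boldsymbol V^\circ)^{-1}\|\le1$ and $\|(\boldsymbol I+\boldsymbol V)^{-1}\|\le(1-h/2)^{-1}$. Hence $\boldsymbol U^\circ$ also has a nonnegative quadratic form, and the resolvent identity gives $\|\boldsymbol U-\boldsymbol U^\circ\|=O(h)$.

Let $\boldsymbol R^\circ$ be defined by (11) with $\boldsymbol V^\circ$ and $\boldsymbol U^\circ$. Then $\|\boldsymbol R-\boldsymbol R^\circ\|=O(h)$, so it suffices to prove $\|\boldsymbol x\|\le\beta'\|\boldsymbol R^\circ\boldsymbol x\|$. We use the notation of (12) for $\boldsymbol R^\circ$.

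Nonnegativity of the form of $\boldsymbol V^\circ$ gives $\langle\boldsymbol u,\boldsymbol u'\rangle\ge\|\boldsymbol u\|^2$, and therefore $\|\boldsymbol u\|\le\|\boldsymbol u'\|$. Since $2\beta/\lambda=1+\lambda^{-2}$,

$$\|\boldsymbol u\|^2+\|\beta\boldsymbol u'-\boldsymbol u/\lambda\|^2=\beta^2\|\boldsymbol u'\|^2+(1+\lambda^{-2})\big(\|\boldsymbol u\|^2-\langle\boldsymbol u,\boldsymbol u'\rangle\big)\le\beta^2\|\boldsymbol u'\|^2.$$

The vector $\boldsymbol\psi$ differs from $\beta\boldsymbol u'-\boldsymbol u/\lambda$ by $(2\lambda/\Lambda)\boldsymbol u$. By the triangle inequality,

$$\|\boldsymbol u\|^2+\|\boldsymbol\psi\|^2\le\beta'^2\|\boldsymbol u'\|^2.$$

Nonnegativity of the form of $\boldsymbol U^\circ$ gives $\langle\boldsymbol v-\boldsymbol\psi,\boldsymbol v'-\boldsymbol v\rangle\ge0$. Therefore

$$\|\boldsymbol\psi\|^2+\|\boldsymbol v'\|^2-\|\boldsymbol v\|^2=\|\boldsymbol v-\boldsymbol\psi-\boldsymbol v'\|^2+2\langle\boldsymbol v-\boldsymbol\psi,\boldsymbol v'-\boldsymbol v\rangle\ge0.$$

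Combining the last two displays yields

$$\|\boldsymbol u\|^2+\|\boldsymbol v\|^2\le\beta'^2\|\boldsymbol u'\|^2+\|\boldsymbol v'\|^2.$$

The remaining components of $\boldsymbol x$ are unchanged and $\beta'\ge1$, which completes the proof. $\square$
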